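# What Does BBMM Learn? Noise Collapse and the Iteration Threshold for Gaussian Process Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackbox Matrix-Matrix (BBMM) inference trains a Gaussian process (GP) with gradients built from $p$ iterations of conjugate gradients (CG). Its $O(n^2)$ cost assumes that $p$ does not grow with the number of observations $n$. We ask which hyperparameters these gradients select. For fixed $p$ and large $n$ they select none: the gradient has no zero, and training drives the noise variance to zero. For regularly spaced kernel eigenvalues of order $nj^{-\alpha}$, a stationary point first appears at $p\asymp n^{1/(\alpha+2)}$, with or without a pivoted Cholesky preconditioner of fixed rank. Without preconditioning, the accuracy of maximum likelihood is first reached at $p\asymp(n\log^2n)^{1/(\alpha+2)}$. The failure is avoidable: the tridiagonal matrices from one unpreconditioned BBMM call give a consistent estimator whenever $p\to\infty$.

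## 1 Introduction

Iterative linear algebra has become a standard way to fit GPs. The BBMM engine of Gardner et al. [1] obtains the loss and its gradient from one batched CG call. Their experiments use at most 20 iterations, 10 probe vectors and a rank 5 preconditioner.

Analyses of this engine usually fix the hyperparameters and bound the numerical error. Training, however, moves the hyperparameters in response to that error. One might expect it to end at a slightly displaced optimum. We show that the optimum can disappear altogether. Our contributions are the following:

1. We determine the direction of the bias. For every kernel matrix and every $p$, the expected unpreconditioned gradient at the true hyperparameters pushes the noise variance *down* (Theorem 1).
2. We show that a fixed iteration budget leaves no stationary point once $n$ is large. This covers RBF and Matérn kernels in any dimension (Theorem 2).
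3. Under a Weyl law for the eigenvalues, we find up to constants how many iterations a stationary point needs in order to exist. Without preconditioning, we do the same for consistency and for the optimal rate (Theorem 3).
4. We give an estimator that works far below these thresholds and needs no extra matrix multiplications (Theorem 4).

## 2 Related Work

**Truncation bias.** The closest work is by Potapczynski et al. [2]. They prove that truncated CG underestimates the quadratic term of the loss and overestimates the log determinant. They argue informally that the learned model should underfit, and they observe inflated lengthscales. Related bounds and experiments appear in [3, 4, 5]. To our knowledge, no earlier result locates the zeros of the truncated gradient or shows that they can fail to exist.

**Training with accurate solves.** Stein et al. [6] analyze stochastic score equations with exact solves. The guarantees of Wenger et al. [7] use iteration counts that grow with the square root of the preconditioned condition number. For a preconditioner of fixed rank, that square root is of order $\sqrt n$ in our setting. Rates for exact maximum likelihood with noisy Matérn data are given in [8].

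**Polynomial methods.** Lemma 2 is an identity of the kind introduced by Hestenes and Stiefel [9]. Lemma 3 adapts the deflated Chebyshev polynomials of Axelsson and Lindskog [10], which already explain why about $n^{1/(\alpha+2)}$ iterations suffice for a solve. Lemma 4 is a weighted relative of known bounds for polynomials on equispaced points [11]. Section 5 applies Rao's MINQUE equations [12].

## 3 Background

**Notation.** Let $K\succeq0$ be an $n\times n$ kernel matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The model covariance is $\widehat K=sK+\sigma^2I$, and $\rho=\sigma^2/s$. The preconditioner is $P=sLL^\top+\sigma^2I$. Here $L$ depends only on $K$, has rank at most $k$, and satisfies $LL^\top\preceq K$. Pivoted Cholesky is one example, and $k=0$ means no preconditioning.

The rank $k$ and the number of probes $t$ are fixed, $p\le n$, and arithmetic is exact. The constants $c,C$, and those in $\lesssim$ and $\asymp$, do not depend on $n$, $p$ or $\rho$. "With high probability" means with probability tending to one. We call the labels *well specified* if $y\sim\mathcal N(0,K+I)$. Any other true $(s,\sigma^2)$ reduces to this case by rescaling.

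**The BBMM gradient.** Draw independent $w_1,\dots,w_t\sim\mathcal N(0,I)$, hold them fixed, and use the probes $z_i=P^{1/2}w_i$. Let $u_0,\dots,u_t$ be the $p$th preconditioned CG iterates, started at zero, for the right-hand sides $y,z_1,\dots,z_t$. BBMM estimates the derivatives of $\log|\widehat K|+y^\top\widehat K^{-1}y$ in $\log s$ and $\log\sigma^2$ by

$$g_s=s\Big(\frac1t\sum_{i=1}^t u_i^\top KP^{-1}z_i-u_0^\top Ku_0\Big),\qquad g_\sigma=\sigma^2\Big(\frac1t\sum_{i=1}^t u_i^\top P^{-1}z_i-\|u_0\|^2\Big).$$

**Stationary points.** Put $W=\frac1t\sum_i\|w_i\|^2$. The quantities $u=su_0$ and $\tau_i=\sigma^2u_i^\top P^{-1}z_i$ depend on $(s,\sigma^2)$ only through $\rho$. CG residuals are orthogonal to their Krylov spaces, so

$$y^\top u=u^\top(K+\rho I)u,\qquad g_s+g_\sigma=W-y^\top u/s.$$

A stationary point must therefore have $s=s(\rho):=y^\top u/W$. At that value of $s$, the gradient $g_\sigma$ equals

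$$\Psi(\rho)=\frac1t\sum_i\tau_i-\frac{W\rho}{\rho+Q(\rho)},\qquad Q(\rho)=\frac{u^\top Ku}{\|u\|^2}.\tag{1}$$

Stationary points thus correspond exactly to zeros of $\Psi$.

We say that BBMM **collapses** if $\Psi(\rho)>0$ for every $\rho>0$ and $s(\rho)$ is bounded. Then there is no stationary point, and gradient flow in $\log\rho$ along $s=s(\rho)$ sends $\sigma^2$ to zero from every starting value.

## 4 Training with truncated conjugate gradients

**The direction of the bias.** Truncation shrinks both terms of $g_\sigma$. On average, it shrinks the data term more.

**Theorem 1.** *Let $k=0$ and $y\sim\mathcal N(0,\widehat K)$. Let $T$ be the Lanczos tridiagonal matrix of the solve against $y$. For all $K$, $n$ and $p$,*

$$\mathbb E\,g_\sigma\ \ge\ 2\sigma^2\,\mathbb E\Big[\operatorname{Tr}(T^{-1})\,\|u_0-\widehat K^{-1}y\|_{\widehat K}^2\Big].$$

*The right side is positive if $K$ has more than $p$ distinct eigenvalues.*

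**A certificate of collapse.** Write $\vartheta(M,b)$ for the smallest Ritz value, that is, the least Rayleigh quotient of $M$ on $\operatorname{span}\{b,Mb,\dots,M^{p-1}b\}$.

**Lemma 1.** *Let $k=0$ and $\bar\lambda=\sum_iw_i^\top Kw_i/\sum_i\|w_i\|^2$. If $\vartheta(K,y)>\bar\lambda$, then BBMM collapses.*

Both sides of this test can be read from the CG coefficients. For a bounded kernel, $\bar\lambda$ is of order one. The labels, in contrast, place a constant share of their energy on eigenvalues of order $n$. A fixed number of iterations then leaves $\vartheta(K,y)$ of order $n$.

**Theorem 2 (Fixed budgets collapse).** *Fix $p$, and draw the inputs independently from a distribution on a compact subset of Euclidean space. In each of the following cases, BBMM collapses with high probability.*

*(i) The kernel is continuous, its integral operator has infinite rank, and the labels are well specified. Any fixed rank $k$ is allowed.*

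*(ii) The rank is $k=0$. The kernel is jointly continuous in its arguments and in a parameter $\theta$ from a compact subset of Euclidean space. The labels are values of a bounded function $f$ plus independent, identically distributed, centered noise of finite variance. For every $\theta$, the integral operator $\mathcal K_\theta$ makes $\mathcal K_\theta f,\dots,\mathcal K_\theta^pf$ linearly independent.*

*In case (ii), collapse holds simultaneously for all $\theta$.*

Case (ii) shows that also learning lengthscales over a bounded range does not restore a stationary point.

### 4.1 The iteration threshold

We now let $p$ grow. Fix $\alpha>1$ and put $N(x)=(n/x)^{1/\alpha}$. Assume that, for some $c_0>0$,

$$\lambda_j\le Cnj^{-\alpha},\qquad \#\{j:\lambda_j>x\}=c_0N(x)+O\big(1+N(x)^{3/2}n^{-1/2}\log n\big)\tag{2}$$

for all $j$ and all $\log^{-3}n\le x\le n$. Appendix F verifies (2) for half-integer Matérn-$\nu$ kernels with uniform inputs on an interval, where $\alpha=2\nu+1$.

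Define the effective dimension and the normalized budget

$$d=n^{1/\alpha},\qquad \omega=\sqrt{p^{\alpha+2}/n}.$$

The Fisher information for $s$ is of order $d$, so the benchmark error is $d^{-1/2}$.

**Theorem 3 (Iteration threshold).** *Assume (2) and well-specified labels.*

*(a) If $\omega\le c$, then BBMM collapses with high probability.*

*(b) Suppose $\omega\ge C$. Let $\delta=Ce^{-c\omega}+a_nd^{-1/2}$, where $a_n\to\infty$ and $a_n=o(\sqrt d)$. With high probability $\Psi(1-\delta)<0<\Psi(1+\delta)$, and there is a stationary point with $|s-1|+|\sigma^2-1|\lesssim\delta$.*

*(c) Suppose $k=0$ and $\omega\le c\log n$. With probability at least $1/(t+1)-o(1)$, no stationary point has $|\log\rho|\le ce^{-C\omega}$.*

Parts (a) and (b) place the threshold for existence at $p\asymp n^{1/(\alpha+2)}$. For the Matérn-1/2, 3/2 and 5/2 kernels on an interval, this is $n^{1/4}$, $n^{1/6}$ and $n^{1/8}$.

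For $k=0$, parts (b) and (c) settle the remaining two questions. A consistent stationary point exists if and only if $p/n^{1/(\alpha+2)}\to\infty$. For error $O_P(d^{-1/2})$, order $(n\log^2n)^{1/(\alpha+2)}$ iterations are necessary and sufficient.

## 5 Learning below the threshold

Even when BBMM collapses, its Krylov spaces carry information about the true hyperparameters. To extract it, we solve at an inflated noise ratio $x$, where CG has converged, and then match moments.

Take $k=0$. Let $v(b)$ be the $p$th CG iterate for $(I+K/x)v=b$. Define

$$a_0=\|v(y)\|^2,\qquad a_1=v(y)^\top Kv(y)/x.$$

Let $m_0,m_1,m_2$ be the averages over the probes of $\|v(w_i)\|^2$, $v(w_i)^\top Kv(w_i)/x$ and $\|w_i-v(w_i)\|^2$. Estimate the hyperparameters by solving

$$\begin{pmatrix}m_0&m_1\\ m_1&m_2\end{pmatrix}\begin{pmatrix}\tilde\sigma^2\\ x\tilde s\end{pmatrix}=\begin{pmatrix}a_0\\ a_1\end{pmatrix}.\tag{3}$$

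Shifting or scaling $K$ leaves its Krylov spaces unchanged. All five numbers can therefore be computed, for any $x$, from the column norms and tridiagonal matrices of one batched CG call.

**Theorem 4.** *Assume (2) and well-specified labels, and let $p\to\infty$ at any rate. Take $x=\max\{1,Cnp^{-\alpha-2}\log^2p\}$ with $C$ large. Then*

$$|\tilde s-1|+|\tilde\sigma^2-1|=O_P\Big(d^{-1/2}+\big(p^{-\alpha-2}\log^2p\big)^{1/(2\alpha)}\Big).$$

## 6 Discussion

**The cost of training.** With dense multiplications and a preconditioner of fixed rank, BBMM needs order $n^{2+1/(\alpha+2)}$ work per gradient under (2) before that gradient has a zero. Estimator (3) is consistent with $n^{2+o(1)}$ work in total.

**Scope.** Apart from Theorem 1 and Lemma 1, the statistical results are asymptotic, and we report no experiments on where collapse begins in practice. We verify (2) only in one dimension. Theorem 3(b) is local: it does not say that training reaches the stationary point from every initialization. Theorems 1, 2(ii), 3(c) and 4 are proved only without preconditioning.

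## References

[1] J. Gardner, G. Pleiss, D. Bindel, K. Weinberger, A. Wilson. GPyTorch: Blackbox matrix-matrix Gaussian process inference with GPU acceleration. arXiv:1809.11165.

[2] A. Potapczynski, L. Wu, D. Biderman, G. Pleiss, J. Cunningham. Bias-free scalable Gaussian processes via randomized truncations. arXiv:2102.06695.

[3] A. Artemev, D. Burt, M. van der Wilk. Tighter bounds on the log marginal likelihood of Gaussian process regression using conjugate gradients. arXiv:2102.08314.

[4] D. Burt, A. Artemev, M. van der Wilk. Barely biased learning for Gaussian process regression. arXiv:2109.09417.

[5] W. Maddox, S. Kapoor, A. Wilson. When are iterative Gaussian processes reliably accurate? arXiv:2112.15246.

[6] M. Stein, J. Chen, M. Anitescu. Stochastic approximation of score functions for Gaussian processes. *Ann. Appl. Stat.*, 2013.

[7] J. Wenger, G. Pleiss, P. Hennig, J. Cunningham, J. Gardner. Preconditioning for scalable Gaussian process hyperparameter optimization. arXiv:2107.00243.

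[8] W. Tang, L. Zhang, S. Banerjee. On identifiability and consistency of the nugget in Gaussian spatial process models. *J. R. Stat. Soc. B*, 2021.

[9] M. Hestenes, E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 1952.

[10] O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.

[11] E. Rakhmanov. Bounds for polynomials with a unit discrete norm. *Ann. of Math.*, 2007.

[12] C. R. Rao. Estimation of variance and covariance components: MINQUE theory. *J. Multivariate Anal.*, 1971.

[13] V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 2000.

[14] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.

## Appendix A. Analysis of the truncated gradient

Consider $Au^*=b$ with $A\succ0$. Let $u$ be the $p$th CG iterate and $e=u^*-u$. We use the following standard facts.

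- The residual is $R(A)b$, where $R(0)=1$ and the roots of $R$ are the Ritz values. It is orthogonal to the Krylov space.
- Among polynomials of degree at most $p$ with value 1 at zero, $R$ minimizes $\|e\|_A^2=b^\top R(A)^2A^{-1}b$.
- We have $b^\top u=b^\top u^*-\|e\|_A^2=\|b\|^2(T^{-1})_{11}$.

The iterate is continuous in $(A,b)$. This is clear where the Krylov space has dimension $p$. Elsewhere the error is zero, and continuity follows from the minimizing property. In particular, $\Psi$ is continuous.

**Lemma 2.** *With $\gamma=\operatorname{Tr}(T^{-1})$,*

$$\|u^*\|^2-\|u\|^2=\|e\|^2+2\gamma\|e\|_A^2.$$

*Moreover, the Rayleigh quotient of $A$ at $u$ is at least its value at $u^*$.*

*Proof.* Write $u=\pi(A)b$, where $\pi(\lambda)=(1-R(\lambda))/\lambda$ and $\pi(0)=\gamma$. The polynomial $(\pi-\gamma R)/\lambda$ has degree below $p$. Orthogonality therefore gives

$$u^\top e=b^\top\pi(A)R(A)A^{-1}b=\gamma\|e\|_A^2,$$

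which proves the identity.

Next, $\|u\|^2/u^\top Au\le\gamma$. Passing from $u$ to $u^*$ adds $\|e\|_A^2$ to the denominator of this ratio and at least $\gamma\|e\|_A^2$ to its numerator. The ratio cannot decrease. ∎

**Proof of Theorem 1.** Take $A=\widehat K$ and write $y=A^{1/2}w_0$, with $w_0$ standard normal. Subscripts $y$ and $w$ refer to the solves against $y$ and $w_0$. Using the residual polynomial of the first solve as a competitor in the second gives

$$\|e_w\|_A^2\le w_0^\top R_y(A)^2A^{-1}w_0=\|e_y\|^2.$$

Since $\|A^{-1}y\|^2=w_0^\top A^{-1}w_0$, Lemma 2 yields

$$w_0^\top u_w-\|u_y\|^2=\|e_y\|^2-\|e_w\|_A^2+2\gamma\|e_y\|_A^2\ \ge\ 2\gamma\|e_y\|_A^2.\tag{4}$$

Each $w_i$ has the law of $w_0$, so the left side has expectation $\mathbb Eg_\sigma/\sigma^2$. If $K$ has more than $p$ distinct eigenvalues, then $e_y\ne0$ almost surely. ∎

**Proof of Lemma 1.** Let $T_i$ be the Lanczos matrix of $(K,w_i)$. Then $\tau_i=\|w_i\|^2[\rho(T_i+\rho I)^{-1}]_{11}$, and $(T_i)_{11}=w_i^\top Kw_i/\|w_i\|^2$. Jensen's inequality gives $\frac1t\sum_i\tau_i\ge W\rho/(\rho+\bar\lambda)$. Also $Q(\rho)\ge\vartheta(K,y)>\bar\lambda$, so (1) is positive. Finally, $s(\rho)\le\|y\|^2/(W\vartheta(K,y))$. ∎

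**Proof of Theorem 2(ii).** For $j\ge1$, the law of large numbers for V-statistics gives

$$n^{-j-1}y^\top K_\theta^jy\to\langle f,\mathcal K_\theta^jf\rangle,\qquad n^{-2}w_i^\top K_\theta w_i\to0.$$

Both limits are uniform in $\theta$, because $\|K_\theta-K_{\theta'}\|/n$ is at most the uniform distance between the two kernels.

The Hankel matrix $(\langle f,\mathcal K_\theta^{a+b+1}f\rangle)_{0\le a,b<p}$ is positive definite by hypothesis, and uniformly so by compactness. Let $\phi$ have degree below $p$ and a unit coefficient vector, and put $v=\phi(K_\theta/n)y$. With high probability, uniformly in $\phi$ and $\theta$, we have $v^\top K_\theta v\gtrsim n^2$ and $\|v\|^2\lesssim n$. Hence $\vartheta(K_\theta,y)\gtrsim n$, while $\bar\lambda=o(n)$. Lemma 1 applies. ∎

## Appendix B. Two polynomial lemmas

Put $\eta=\omega^{-2}=np^{-\alpha-2}$. The next two lemmas identify $\eta$ as the smallest spectral scale that $p$ iterations resolve. We write $\mathsf T_l$ for the Chebyshev polynomial of degree $l$.

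**Lemma 3.** *Let $M\succeq0$ satisfy $\lambda_j(M)\le Cnj^{-\alpha}$. Let $p\ge4$ and $x\ge\eta$. There is a polynomial $R$ of degree at most $p$ with $R(-x)=1$ such that, on the spectrum of $M$,*

$$|R(\lambda)|\lesssim\varepsilon(x)\frac{\lambda}{\lambda+x},\qquad\varepsilon(x)=\exp\big(-c\min\{\sqrt{x/\eta},\,p\}\big).$$

*Proof.* Let $h=\lfloor p/4\rfloor$ and $\Lambda=Cnh^{-\alpha}$, so that $\Lambda/h^2\asymp\eta$. Let $l=\min\{h,\lceil\sqrt{\Lambda/x}\rceil\}$, and take

$$R(\lambda)=\prod_{j\le h}\frac{\lambda_j(M)-\lambda}{\lambda_j(M)+x}\cdot\frac{\mathsf T_h(1-2\lambda/\Lambda)}{\mathsf T_h(1+2x/\Lambda)}\cdot\frac{1-\mathsf T_l(1-2\lambda/\Lambda)}{1-\mathsf T_l(1+2x/\Lambda)}.$$

The product vanishes at the top $h$ eigenvalues. It has modulus at most 1 at the others, which lie in $[0,\Lambda]$. There the second factor is $O(\varepsilon(x))$.

In the third factor, the numerator is at most $2\min\{1,l^2\lambda/\Lambda\}$. The denominator has modulus at least $2l^2x/\Lambda\gtrsim1$. This factor is therefore $O(\min\{1,\lambda/x\})$. ∎

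**Lemma 4.** *For each integer $m\ge1$ there are constants $H,C$ with the following property. Let $X\ge Hp$ be an integer. Suppose a finite measure $\mu$ of compact support satisfies*

$$\mu\big([\eta_0i^2,\eta_0(i+1)^2]\big)\ge\beta i^{-m},\qquad i=1,\dots,X.$$

*Then every real polynomial $\phi$ of degree at most $p$ satisfies, for all real $x\le\eta_0$,*

$$\phi(x)^2\le \frac C\beta\, e^{2\sqrt{|x|/\eta_0}}\int_{\lambda\ge\eta_0}\phi^2\,d\mu.$$

*Proof.* Normalize the integral to equal $\beta$, and set $F(\xi)=\phi(\eta_0\xi^2)$. Each interval $[i,i+1]$ contains a point $\xi_i$ with $|F(\pm\xi_i)|\le i^{m/2}$. Call the points $\pm\xi_i$ nodes. Every point of $[-X,X]$ is within distance 2 of a node.

*Removing the weight.* Choose an odd $l\in[X/H,3X/H]$ and put

$$J(\xi)=\Big(\frac{(X+1)\,\mathsf T_l(\xi/(X+1))}{l\xi}\Big)^m.$$

For large $H$ we have $|J|\ge2^{-m}$ on $[-1,1]$ and on the imaginary axis. The polynomial $G=FJ$ is bounded by $B_0=(2H)^m$ at the nodes. Taking $H$ larger if needed, its degree is at most an integer $D$ with $1\le D\le X/1000$.

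*A crude bound.* Choose $D+1$ nodes, each within 2 of a point of an equispaced grid on $[-X,X]$. The $a$th and $b$th are at least $|a-b|X/D$ apart. Lagrange interpolation gives

$$|G|\le B_0(8D)^D/D!\le B_0(8e)^D\quad\text{on }[-2X,2X].$$

*An interior bound.* Fix $|\xi_0|\le X/2$ and let

$$G_1(\xi)=G(\xi)\Big(1-\frac{(\xi-\xi_0)^2}{9X^2}\Big)^{120D}.$$

On $[-2X,2X]$ we have $|G_1|\le B_0$ at the nodes and wherever $|\xi-\xi_0|\ge X/2$. Let $B_1$ be the maximum of $|G_1|$ on this interval. If $B_1>B_0$, it is attained in $[-X,X]$.

Bernstein's inequality gives $|G_1'|\le241DB_1/X$ on $[-X-2,X+2]$. Comparing with the nearest node gives $B_1\le B_0+B_1/2$. Thus $|G|\le2B_0$ on $[-X/2,X/2]$.

The Bernstein–Walsh inequality now gives $|G(\mathrm i\zeta)|\le2B_0e^{2D|\zeta|/X}\le2B_0e^{|\zeta|}$ for real $\zeta$. Dividing by $J$ completes the proof. ∎

Suppose that $\mu$ in Lemma 4 is the spectral measure $\mu_b$ of $(M,b)$, defined by $\int\phi\,d\mu_b=b^\top\phi(M)b$. Splitting $\int\phi^2d\mu_b$ at $\eta_0$ gives

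$$\vartheta(M,b)\gtrsim\frac{\eta_0}{1+\mu_b([0,\eta_0])/\beta}.\tag{5}$$

## Appendix C. Collapse with a preconditioner

### C.1 Preconditioned coordinates

Define

$$E=K-LL^\top,\quad S=(I+LL^\top/\rho)^{-1/2},\quad M=SES,\quad B=I-S^2,\quad\tilde y=Sy.$$

The preconditioned matrix is $I+M/\rho$. Let $v(b)$ be its $p$th CG iterate against $b$. Then $u=Sv(\tilde y)/\rho$, and

$$Q(\rho)\ge\frac{v(\tilde y)^\top Mv(\tilde y)}{\|v(\tilde y)\|^2},\qquad\tau_i=v(w_i)^\top(I-B)w_i,\qquad s(\rho)\le\frac{\|y\|^2}{W\vartheta(M,\tilde y)}.\tag{6}$$

We have $\lambda_j(M)\le\lambda_j(K)$ and $\operatorname{rank}(M-K)\le3k$. Hence $M$ inherits (2), uniformly in $\rho$. In particular, $\operatorname{Tr}M(M+xI)^{-1}\lesssim N(x)$. For each fixed $\rho$, the covariance of $\tilde y$ dominates $M$.

### C.2 Estimates that hold for all $\rho$

Let $x_*=n^{3/4}$ and $\eta_*=\min\{\eta,x_*\}$, and assume $\omega\le\log n$. Write $w$ for any of the $w_i$, and $\Pi$ for the projection onto the range of $L$. By the Markov and Chebyshev inequalities, with high probability,

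$$\|w\|^2\asymp n,\quad \|y\|^2+w^\top Kw\le n\log n,\quad\|\Pi w\|^2\le\log n,\quad y^\top(I+K/x_*)^{-1}y\le2n.\tag{7}$$

The first three bounds use only $\operatorname{Tr}K\lesssim n$. They imply, for all $\rho$,

$$w^\top Mw\lesssim n\log n,\qquad w^\top Bw\le\min\{1,n/\rho\}\log n.\tag{8}$$

If $\rho\le x_*$, then $E+x_*S^{-2}\succeq K+x_*I$. The last bound in (7) then gives

$$\tilde y^\top(I+M/x_*)^{-1}\tilde y\le2n.\tag{9}$$

**Lemma 5.** *With high probability, the following hold for all $\rho>0$.*

*(i) For $1\le x\le x_*$, we have $w^\top M(M+xI)^{-1}w\lesssim N(x)$ and $\mu_{\tilde y}([x/4,x])\gtrsim xN(x)$.*

*(ii) The hypothesis of Lemma 4 holds with $m=\lceil30\alpha\rceil$ and some $\eta_0\asymp\eta_*$. One can take $\beta\asymp N(\eta_*)$ for $\mu_w$, and $\beta\asymp\eta_*N(\eta_*)$ for $\mu_{\tilde y}$.*

*Proof.* First fix $\rho$. For (i) it suffices to consider dyadic $x$ and the windows $[x/2,x]$. Since $N(x)\ge n^{1/(4\alpha)}$, Gaussian quadratic form bounds give a failure probability smaller than any power of $1/n$.

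For (ii), put $p_*=(n/\eta_*)^{1/(\alpha+2)}\ge p$ and $X=\lceil Hp_*\rceil$. Put $\eta_0=\eta_*/H'$ for a large constant $H'$. Let $n_i$ count the eigenvalues of $M$ in the middle third of the $i$th interval.

The main term of (2) contributes order $N(\eta_0i^2)/i$ to $n_i$. This is smallest at $i=X$, where it is a constant that grows with $H'$. The $n$-dependent error in (2), divided by the main term, is of order

$$i\sqrt{N(\eta_0i^2)/n}\,\log n\lesssim X^{3/2}n^{-1/2}\log n=o(1),$$

because $\alpha>1$. For large $H'$, we conclude that $n_i\ge16$ and $n_i\gtrsim N(\eta_*)i^{-3}$.

The mass of $\mu_w$ on this middle third is a $\chi^2_{n_i}$ variable. There are two cases.

- If $n_i\ge\log^2n$, the mass is at least $n_i/2$, except with probability at most $n^{-8}$.
- Otherwise $i\ge n^{1/(15\alpha)}$ for large $n$. The mass is then at least $1/n\ge N(\eta_*)i^{-m}$, except with probability at most $n^{-8}$.

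The mass of $\mu_{\tilde y}$ stochastically dominates $\eta_0\chi^2_{n_i}$, so the same bounds hold with an extra factor $\eta_0$.

It remains to cover all $\rho$. Replace each window by a Lipschitz function supported on it, with values in $[0,1]$ and equal to 1 on its middle third. For symmetric matrices,

$$\|f(M)-f(M')\|_F\le\operatorname{Lip}(f)\,\|M-M'\|_F.$$

On the event (7), each quadratic form above is therefore $n^4$-Lipschitz in $S$. The curve $\rho\mapsto S$ has length at most $k$, because its eigenvectors are fixed and at most $k$ eigenvalues move, monotonically, in $[0,1]$. A deterministic net of $O(n^6)$ points thus controls every form to within $n^{-2}$. A union bound over the net and the $O(n)$ forms finishes the proof. ∎

### C.3 Proof of Theorem 3(a)

Here $\eta\ge1$. Fix $\rho$, let $x=\max\{\rho,\eta\}$, and define

$$q=xN(x)/n\quad\text{if }x\le x_*,\qquad q=\log n\quad\text{if }x>x_*.$$

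Note that $q=o(x)$ uniformly. We compare both terms of (1) with $q$.

**The labels.** By (6) and Lemma 2, $Q(\rho)$ is at least $\vartheta(M,\tilde y)$. It is also at least the Rayleigh quotient of $M$ at $v^*=(I+M/\rho)^{-1}\tilde y$. Suppose first that $x\le x_*$.

- If $x=\eta$, then (5), (9) and Lemma 5(ii) give $\vartheta(M,\tilde y)\gtrsim x^2N(x)/n$.
- If $x=\rho$, then Lemma 5(i) gives $v^{*\top}Mv^*\gtrsim x^2N(x)$, and (9) gives $\|v^*\|^2\le2n$.

If $x>x_*$, apply the same two arguments at scale $x_*$, using $\|\tilde y\|^2\le n\log n$ in place of (9). Altogether,

$$Q(\rho)\gtrsim\omega^{-2}q\quad\text{if }x\le x_*,\qquad Q(\rho)\gtrsim\sqrt n/\log n\quad\text{if }x>x_*.\tag{10}$$

**The probes.** We claim that $\tau_i\ge\|w\|^2\rho/(\rho+Cq)$ for $w=w_i$.

The Krylov space of $(M,w)$ contains a vector $v'$ with

$$x\|w-v'\|^2+v'^\top Mv'\lesssim nq.$$

For $x>x_*$, take $v'=w$ and use (8). For $x\le x_*$, take $v'=\phi(M)w$, where $\phi=x(1-R)/(\lambda+x)$ and $R$ comes from Lemma 3. On the spectrum, $|1-\phi|\lesssim\lambda/(\lambda+x)$ and $|\phi|\lesssim x/(\lambda+x)$, so Lemma 5(i) gives the bound.

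Keeping $M$ fixed, define

$$\Gamma(r)=\|w\|^2-\min_{v''}\big\{\|w-v''\|^2+v''^\top Mv''/r\big\},$$

where $v''$ ranges over this Krylov space. If $T$ is the Lanczos matrix of $(M,w)$, then $\Gamma(r)/r=\|w\|^2[(T+rI)^{-1}]_{11}$, which decreases in $r$. The vector $v'$ shows that

$$\Gamma(r)\ge\|w\|^2(1-C_1q/r)\qquad(r\le x).\tag{11}$$

The minimizer at $r=\rho$ is $v=v(w)$, and $\tau_i=\Gamma(\rho)-v^\top Bw$. By (8) and (11),

$$|v^\top Bw|\le2w^\top Bw+\|w-v\|^2\lesssim nq/\rho.$$

After enlarging $C_1$, we get $\tau_i\ge\|w\|^2(1-C_1q/\rho)$. This proves the claim for $\rho\ge r_0:=2C_1q$.

Now let $\rho<r_0$. Since $r_0<x$ for large $n$, we have $x=\eta$. Monotonicity and (11) give $\Gamma(\rho)\ge\|w\|^2\rho/(2r_0)$. By (5) and Lemma 5(ii),

$$\vartheta(M,w)\gtrsim\eta_*N(\eta_*)/n\gtrsim n^{-1/3}q.\tag{12}$$

Therefore

$$|v^\top Bw|\le\frac{\rho\,\|w\|\,\|\Pi w\|}{\vartheta(M,w)}=o(n\rho/q),$$

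and the claim follows in this case too.

**Conclusion.** If $\omega$ is below a small constant, (10) gives $Q(\rho)>Cq$ for every $\rho$. The claim then makes (1) positive. Finally, (5) bounds $\vartheta(M,\tilde y)$ below uniformly in $\rho$, so $s(\rho)$ is bounded by (6). ∎

### C.4 Proof of Theorem 2(i)

For a continuous kernel, the ordered eigenvalues of $K/n$ converge almost surely to those of its integral operator [13]. Choose $p$ disjoint compact intervals in $(0,\infty)$, each with at least $160+3k$ limiting eigenvalues in its interior. With high probability, for every $\rho$, the matrix $M/n$ has at least 160 eigenvalues in a fixed compact part of the interior of each interval.

We have $\Pr(\chi^2_{160}\le n^{-1/10})\le n^{-8}$, so the net argument of Lemma 5 applies. Uniformly in $\rho$, each rescaled interval has mass $\gtrsim n^{-1/10}$ under $\mu_w$ and mass $\gtrsim n^{9/10}$ under $\mu_{\tilde y}$.

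Suppose all $p$ masses of $\mu_b$ are at least $\beta$, and let $\deg\phi<p$. Each interval contains a point where $\phi^2\lesssim\int\lambda\phi^2d\mu_b/(n\beta)$. Lagrange interpolation extends this bound to the whole spectrum, so $\vartheta(M,b)\gtrsim n\beta/\|b\|^2$. Thus

$$\vartheta(M,\tilde y)\gtrsim n^{9/10}/\log n,\qquad\vartheta(M,w)\gtrsim n^{-1/10}.$$

Repeat the probe argument of C.3 with $q=\log n$ and $v'=w$. Then (11) holds for every $r$, and the second bound above replaces (12). Since $Q(\rho)\ge\vartheta(M,\tilde y)\gg q$, BBMM collapses. ∎

## Appendix D. Stationary points above the threshold

**Proof of Theorem 3(b).** Fix a deterministic $\rho\in[1/2,2]$, and rewrite (1) as

$$\Psi(\rho)=W\,\frac{u^\top Ku}{y^\top u}-\frac1t\sum_i(\|w_i\|^2-\tau_i).\tag{13}$$

*Exact solves.* Mark these by a star. Put $d_a=\sum_j(\lambda_j/(\lambda_j+\rho))^a$ for $a=1,2$. Both are of order $d$ by (2). Computing means and variances of Gaussian quadratic forms gives

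$$\rho\,y^\top u^*=n+(\rho-1)d_1+O_P(\sqrt n),\qquad\rho\,u^{*\top}Ku^*=d_1+(\rho-1)d_2+O_P(\sqrt d).$$

The quadratic form $\|w_i\|^2-\tau_i^*$ has matrix $M(M+\rho I)^{-1}+B(I+M/\rho)^{-1}$. This matrix has trace $d_1$ and Frobenius norm $O(\sqrt d)$. Since $W=n+O_P(\sqrt n)$ and $d=o(n)$,

$$\Psi^*(\rho)=(\rho-1)\,d_2\,(1+o(1))+O_P(\sqrt d).$$

*Truncation.* The vector $(M+\rho I)^{-1/2}\tilde y$ has covariance at most $2I$. Apply Lemma 3 with $x=\rho$, and write $\varepsilon=\varepsilon(\rho)$. With high probability,

$$\|u-u^*\|^2_{K+\rho I}+\sum_i\|v(w_i)-v^*(w_i)\|^2_{I+M/\rho}\lesssim\varepsilon^2d.$$

Truncation therefore changes $u^\top Ku$ by $O(\varepsilon d)$ and $y^\top u$ by $O(\varepsilon^2d)$. By (6), it changes $\tau_i$ by $O(\varepsilon^2d)+O_P(\sqrt d)$. Since $p\ge n^{1/(\alpha+2)}$, the contribution of $e^{-cp}$ to $\varepsilon$ is negligible. Hence

$$\Psi(\rho)=(\rho-1)\,d_2\,(1+o(1))+O(de^{-c\omega})+O_P(\sqrt d).$$

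Taking $\rho=1\pm\delta$ gives the stated signs, and continuity gives a zero between them.

To bound $s$ at this zero, we need the error in $y^\top u$ uniformly over $\rho\in[1/2,2]$. It is at most $C\varepsilon^2\,\tilde y^\top(M+\rho I)^{-1}\tilde y=C\varepsilon^2y^\top u^*$. Also $y^\top u^*=(1+O(\delta))\,y^\top(K+I)^{-1}y$ for $|\rho-1|\le\delta$. Thus $s$ and $\sigma^2=\rho s$ are both $1+O(\delta)$. ∎

**Proof of Theorem 3(c).** By part (a), we may assume $\omega\gtrsim1$. Let $Z(\rho)$ be the first term of (13) divided by the second. Zeros of $\Psi$ are the solutions of $Z=1$.

With $k=0$, the Ritz values $\theta_j\ge0$ of $K$ and their quadrature weights do not depend on $\rho$. The quantities $u^\top Ku$, $y^\top u$ and $\|w_i\|^2-\tau_i$ are nonnegative combinations of

$$\frac{\theta_j}{(\theta_j+\rho)^2},\qquad\frac1{\theta_j+\rho},\qquad\frac{\theta_j}{\theta_j+\rho},$$

respectively. Hence $\log Z$ is 3-Lipschitz in $\log\rho$. It suffices to show that $Z(1)\ge1+ce^{-C\omega}$.

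Put $A=K+I$ and $y=A^{1/2}w_0$. At $\rho=1$, let $\Delta(w)=\|w\|^2-w^\top v(w)$. The denominator of $Z(1)$ is $\bar\Delta=\frac1t\sum_{i\ge1}\Delta(w_i)$. The argument for (11), with $x=\max\{1,\eta\}\asymp1$, gives $\bar\Delta\lesssim d$ with high probability.

If $\vartheta(K,y)\ge1/3$, then $u^\top Ku/y^\top u\ge1/4$, so $Z(1)\gtrsim n/d\to\infty$. Otherwise $\gamma\ge3/4$ in (4). Using $u^\top Ku=\|w_0\|^2-\|e_y\|_A^2-\|u\|^2$, we get

$$u^\top Ku\ge\Delta(w_0)+\tfrac12\|e_y\|_A^2.$$

Now $\|e_y\|_A^2=\int R^2d\mu_{w_0}$, where $\mu_{w_0}$ is the spectral measure for $K$ and $R$ has degree at most $p$ with $R(-1)=1$. Lemma 5(ii) also applies to $w_0$. Lemma 4 at $x=-1$ therefore gives $\|e_y\|_A^2\gtrsim de^{-C\omega}$.

The variables $\Delta(w_0),\dots,\Delta(w_t)$ are independent and identically distributed. Hence $\Delta(w_0)\ge\bar\Delta$ with probability at least $1/(t+1)$. On that event, since $y^\top u\le\|w_0\|^2$,

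$$Z(1)\ge\frac W{\|w_0\|^2}\big(1+ce^{-C\omega}\big).$$

The first factor is $1+O_P(n^{-1/2})$. This error is negligible when $\omega\le c\log n$ with $c$ small. ∎

## Appendix E. Proof of Theorem 4

Write $N=N(x)$. Then $N\to\infty$, $N\le d$, and $xN\le n$ for large $p$.

With exact solves, $v(b)=\phi(K)b$, where $\phi(\lambda)=x/(\lambda+x)$. The identity $\lambda\phi/x=1-\phi$ gives

$$\mathbb Ea_0=\mathbb Em_0+x\,\mathbb Em_1,\qquad\mathbb Ea_1=\mathbb Em_1+x\,\mathbb Em_2.$$

By (2), we have $\mathbb Em_0\asymp n$, $\mathbb Em_1\lesssim N$ and $\mathbb Em_2\asymp N$. The standard deviations of $m_0,m_1,m_2,a_0,a_1$ are at most of order

$$\sqrt n,\qquad\sqrt N,\qquad\sqrt N,\qquad n/\sqrt N,\qquad x\sqrt N.\tag{14}$$

Since $N\le p^{(\alpha+2)/\alpha}$, our choice of $x$ makes $\varepsilon(x)\lesssim N^{-1/2}$ in Lemma 3. In the norm of $I+K/x$, the truncation errors are then $O_P(1)$ for the probes and $O_P(\sqrt x)$ for $y$. By the Cauchy–Schwarz inequality, they change the five statistics by at most the orders in (14).

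At the true parameters, the two equations of (3) thus have residuals $O_P(n/\sqrt N)$ and $O_P(x\sqrt N)$. The determinant of the system is of order $nN$ with high probability. Cramer's rule shows that $\tilde\sigma^2-1$ and $\tilde s-1$ are both $O_P(N^{-1/2})$, which is the stated rate. ∎

## Appendix F. Matérn kernels satisfy (2)

Let the inputs be independent and uniform on $[0,1]$. A half-integer Matérn kernel $\kappa(r)$ is a polynomial in $|r|$ times $e^{-a|r|}$. For $|r|\le1$, it differs from its periodization $\sum_{l\in\mathbb Z}\kappa(r+l)$ by a finite combination of the functions $r^je^{\pm ar}$. The two kernel matrices therefore differ by a matrix of bounded rank. Both have norm $O(n)$, so it suffices to prove (2) for the periodic kernel.

Its Fourier coefficients are $\hat\kappa_l\propto(a^2+4\pi^2l^2)^{-\alpha/2}$, with $\alpha=2\nu+1$. Removing the frequencies $|l|\le j$ removes a matrix of rank at most $2j+1$. What remains is positive semidefinite with trace $O(nj^{1-\alpha})$. This proves $\lambda_j\lesssim nj^{-\alpha}$.

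Let $\Sigma$ and $\widehat\Sigma$ be the population and empirical second-moment operators of the Fourier features. The nonzero eigenvalues of $\widehat\Sigma$ are those of $K/n$. The operator $\Sigma$ has $c_0N(x)+O(1)$ eigenvalues above $x/n$.

After whitening by $(\Sigma+xI/n)^{-1/2}$, every feature vector has squared norm $\sum_l\hat\kappa_l/(\hat\kappa_l+x/n)\lesssim N(x)$. The operator Bernstein inequality [14] then gives, with probability at least $1-n^{-2}$,

$$(1-\epsilon)(\Sigma+xI/n)\preceq\widehat\Sigma+xI/n\preceq(1+\epsilon)(\Sigma+xI/n),\qquad\epsilon=C\sqrt{N(x)\log n/n}.$$

Take a union bound over dyadic $x\in[\log^{-3}n,n]$. By the min-max principle, the two eigenvalue counts differ by $O(1+\epsilon N(x))$ throughout this range. Thus (2) holds with high probability. ∎
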